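# A Short Proof of the Ziv–Merhav Theorem with Application to Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ziv–Merhav theorem states that the number of phrases obtained by parsing a sequence $z$ with respect to a sample $x$ of a Markov source $p$ yields an estimate of $-\log p(z)$, and it bounds the probabilities of error. An elementary proof of all three parts of the theorem is given, with sharper bounds. The auxiliary parsings and the blocks of distinct phrases of the original proof are replaced by a single count of improbable matches between $x$ and $z$. The mean of this count suffices for the harder half of almost sure convergence, which therefore holds for every individual sequence $z$ that the source can emit.**

***Index Terms*—Cross parsing, Lempel–Ziv algorithm, cross entropy, information divergence, Markov sources, individual sequences.**

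## I. Introduction

Let $x=(x_1\cdots x_n)$ be drawn from an unknown stationary Markov source $p$ over an alphabet $\mathsf A$ of $A$ letters, and let a second sequence $z=(z_1\cdots z_n)$ be given. To estimate how improbable $z$ is under $p$, Ziv and Merhav [1] cut $z$ greedily into substrings of $x$, count the number $c(z|x)$ of pieces, and form

$$Q(z\|x)=\frac1n\,c(z|x)\log n .\tag{1}$$

(Logarithms are to base 2.) Their main result, [1, Theorem 1], compares $Q(z\|x)$ with $-n^{-1}\log p(z)$. Part a) bounds the probability of an overestimate by a stretched exponential. Part b) bounds the probability of an underestimate by a negative power of $n$. Part c) improves b) to a stretched exponential for most outputs $z$ of a second Markov source $q$. Almost sure convergence is then deduced from a) and c).

Most of the work in [1] lies in part c). An auxiliary parsing of $z$ is grouped into blocks, and most blocks are shown to consist of distinct phrases. The phrases of each such block are then sorted by length, and their matches in $x$ by offset. Barnfield, Grondin, Pozzoli, and Raquépas [2] follow this plan for a class of non-Markov sources. In [3], [4] they avoid auxiliary parsings and treat hidden Markov sources, but for a modified estimator. Their lower bound there uses a union bound over the possible phrase boundaries, together with the thermodynamic formalism. In all of these works, the almost sure lower bound relies on $z$ being drawn from a suitably decoupled source.

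In this paper we keep the estimator and the Markov setting of [1], and we work with the actual phrases. Call a word *rare* if its probability is below $n^{-1-\mu}$. Delete letters from the front of each phrase until what remains is not rare. Every deleted letter marks a position of $z$ at which a rare substring of $x$ begins. An underestimate therefore requires many rare matches between $x$ and $z$. Markov's inequality for the number $S$ of these matches gives b). The monotonicity of $S$ in $n$ gives the almost sure lower bound, without c) and without a second source. Finally, $S$ is a sliding-window sum along $x$, so one Chernoff bound, used once for $p$ and once for $q$, gives c).

Several ingredients are borrowed. The thresholds $n^{-1\pm\mu}$, the near additivity of $\log p$, and the first-moment bound for a rare word come from [1]. The proof of a) combines a standard waiting-time bound [1], [5], [6] with the direct treatment of phrases in [3, Theorem 3.8(i)]. The Chernoff bound uses Hoeffding's method for dependent sums [7], [8]. Interpolating along a geometric subsequence is customary in strong laws for long matches; see, e.g., [9]. To our knowledge, the reduction to $S$ and the resulting strong law for every individual $z$ are new.

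Section II states and proves the theorem and uses no result from these papers. Section III applies it to the estimation of divergence.

## II. Formulation and Proof of Main Results

The phrases of $z$ with respect to $x$ are formed from left to right. Each is the longest prefix of the unparsed part of $z$ that occurs in $x$, or a single letter if no nonempty prefix occurs. For example, if $x=0010110$ and $z=1011100$, the phrases are $(1011,10,0)$ and $c(z|x)=3$.

Let $p$ be a stationary Markov source of order at most $\ell$. We regard $x$ as a segment of a doubly infinite realization, but "occurs in $x$" always refers to $x_1\cdots x_n$. A word $w$ is *admissible* if $p(w)>0$. The admissible words of length $\ell$ are the *states*. An admissible word $sa$ of length $\ell+1$ is an *edge*, of weight $p(sa)$, from $s$ to the state formed by its last $\ell$ letters. Let $\delta$ be the least weight of an edge, so that there are at most $1/\delta$ edges and at most $1/\delta$ states. Put

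$$I(w)=-\log p(w),\qquad h(z)=\frac{I(z)}n,\qquad \lambda=\log\frac1\delta .\tag{2}$$

The source is *irreducible* if every state can be reached from every other. It is *nondegenerate* if every cycle passes through a state with at least two outgoing edges, in which case $\delta\le1/2$. These conditions are tacit in [1] and are discussed in the remarks after the proofs.

*Theorem 1:* Let $p$ be irreducible and nondegenerate, and let $0<\mu<1/2$. The following hold for all sufficiently large $n$.

a) We have

$$p\big[x:\ Q(z\|x)-h(z)>2\mu\lambda\ \text{ for some admissible } z\in\mathsf A^n\big]\le e^{-n^\mu}.\tag{3}$$

b) For every admissible $z\in\mathsf A^n$,

$$p\big[x:\ h(z)-Q(z\|x)>2\mu\lambda\big]\le\frac2\mu\,n^{-\mu}.\tag{4}$$

c) Let $q$ be a nondegenerate stationary Markov source of order at most $\ell'$, and let $\delta'$ be the least positive $q$-probability of a word of length $\ell'+1$. Fix $0<\alpha<\delta'/\lambda$. Let $B$ be the set of $z\in\mathsf A^n$ in which some word of length $k=\lceil(\log n)/\lambda\rceil$ occurs more than $n^{1-\alpha}$ times. Then, for every admissible $z\in\mathsf A^n-B$,

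$$p\big[x:\ h(z)-Q(z\|x)>2\mu\lambda\big]\le e^{-\kappa n^{\alpha}},\tag{5}$$

and

$$q(B)\le e^{-\kappa n^{1-\alpha}}.\tag{6}$$

The constant $\kappa>0$ and the threshold on $n$ depend only on $p,q,\mu,\alpha$ and the alphabet.

This contains [1, Theorem 1], where $\mu$ is an arbitrarily small number. Up to lower-order terms, the bounds (10), (11.a), (11.b), and (11.c) of that paper are, respectively,

$$e^{-Kn^\mu/\log n},\qquad n^{-\mu/2},\qquad e^{-\mu^2n^{K'}/(2\log^2n)},\qquad e^{-K''n^{1-K'}/\log n},$$

where $K$ and $K''$ are positive constants and $K'=\frac1{4\lambda}\log\frac1{1-\delta'}$. Since $\delta'\le1/2$, convexity gives $\log\frac1{1-\delta'}\le2\delta'$. Hence $K'<\delta'/\lambda$, and we may take $\alpha=K'$. Each of (3)–(6) is then smaller than its counterpart for large $n$.

Parts a) and b) give convergence in probability, which is [1, (12)]. The almost sure statement [1, (13)] is strengthened as follows.

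*Corollary:* Let $p$ be as in Theorem 1, and let $z_1z_2\cdots$ be any fixed sequence whose prefixes are admissible. Then, for $p$-almost every $x$,

$$Q(z_1^n\|x_1^n)=h(z_1^n)+O\!\left(\frac{\log\log n}{\log n}\right).\tag{7}$$

By Fubini's theorem, (7) also holds almost surely when $z$ is drawn, independently of $x$, from any source that emits only admissible words.

*Proof of Theorem 1:* We first record three properties of admissible words. They do not depend on irreducibility.

A nonzero conditional probability $p(a|w)$ of a letter equals $p(sa)/p(s)$, where $s$ consists of the last $\min(\ell,|w|)$ letters of $w$. It therefore lies in $[\delta,1]$. Thus

$$I(wa)\le I(w)+\lambda,\qquad I(w)\le\lambda|w|,\qquad h(z)\le\lambda .\tag{8}$$

The chain-rule expansions of $p(v|u)$ and $p(v)$ can differ only in their first $\ell$ factors. So, for admissible $uv$,

$$|I(uv)-I(u)-I(v)|\le\ell\lambda .\tag{9}$$

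The third property is

$$I(w)\ge\delta|w|-\ell-1 .\tag{10}$$

This is immediate if no transition has probability one, for then each has probability at most $1-\delta\le2^{-\delta}$. In general, consider a simple cycle with $m$ edges, and let $\theta\le1/m$ be the least weight on it. If an edge of the cycle has weight $\theta$ and is the only edge leaving its initial state, then that state has probability $\theta$, so the preceding edge also has weight $\theta$. Going backwards, by nondegeneracy we reach an edge of weight $\theta$ whose initial state has a second outgoing edge. Its transition probability is at most

$$\frac{\theta}{\theta+\delta}\le\frac1{1+m\delta}\le2^{-m\delta},$$

because $m\delta\le1$. Now a word $w$ with $|w|\ge\ell$ traces a path of $|w|-\ell$ edges. Remove simple cycles until no state is repeated. Fewer than $1/\delta$ edges remain, and each removed cycle of $m$ edges contributes at least $m\delta$ to $I(w)$. This proves (10), which is trivial for $|w|<\ell$.

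Put

$$d=(\ell+1)\lambda,\qquad L=\left\lceil\frac{2\log n+\ell+1}{\delta}\right\rceil=O(\log n).\tag{11}$$

By (10), every word of length at least $L$ has $I(w)\ge2\log n$. We abbreviate $c(z|x)$, $Q(z\|x)$, and $h(z)$ to $c$, $Q$, and $h$.

a) Let $d<T\le\log n$, and let $G$ be the event that every word $w$ with $I(w)\le T$ occurs in $x$. If $w$ is a phrase other than the last and $a$ is the next letter of $z$, then $wa$ does not occur in $x$. On $G$ this forces $I(wa)>T$, and so $I(w)>T-\lambda$ by (8). Applying (9) at the $c-1$ phrase boundaries gives $I(z)\ge(c-1)(T-d)$. Since $h\le\lambda$, on $G$ every admissible $z$ satisfies

$$Q-h\le\lambda\left(\frac{\log n}{T-d}-1\right)+\frac{\log n}n .\tag{12}$$

To bound the probability that $G$ fails, fix $w$ with $I(w)\le T$. Then $|w|<L$. Since $p(w)$ is an average of $p(w|s)$ over the states, some state $s$ has $p(w|s)\ge2^{-T}$. From any state, a path of fewer than $1/\delta\le L$ edges leads to $s$. Hence, whatever the past, the next $2L$ letters contain $w$ with probability at least $\delta^{1/\delta}2^{-T}$. There are at most $2^T\le n$ such words $w$ of each length, so

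$$p(G^c)\le nL\exp\left(-\delta^{1/\delta}\,2^{-T}\left\lfloor\frac n{2L}\right\rfloor\right).\tag{13}$$

As $\mu<1/2$, we can choose $\nu\in(\mu,1)$ with $\nu/(1-\nu)<2\mu$. Take $T=(1-\nu)\log n$. The right side of (12) tends to $\lambda\nu/(1-\nu)<2\mu\lambda$. The exponent in (13) is of order $n^\nu/\log n$, so $p(G^c)\le e^{-n^\mu}$ for large $n$. This proves (3). □

b) Let $T\ge\log n\ge\lambda$. Let $w_j$ be the shortest substring of $z$ that starts at position $j$ and has $I(w_j)>T$, and let $J$ be the set of positions for which such a substring exists. Define

$$S=\#\{(i,j):\ 1\le i\le n,\ j\in J,\ w_j\text{ is a prefix of }x_ix_{i+1}\cdots\}.$$

By stationarity,

$$ES=n\sum_{j\in J}p(w_j)\le n^2\,2^{-T}.\tag{14}$$

Write each phrase as $uv$, where $v$ is its longest suffix with $I(v)\le T$. A single letter has $I\le\lambda\le T$, so a phrase with nonempty $u$ has at least two letters and hence occurs in $x$. If position $j$ of $z$ lies in $u$, then the suffix of the phrase starting at $j$ has $I>T$. That suffix begins with $w_j$, so $w_j$ occurs in $x$. The total length of the parts $u$ is therefore at most $S$.

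Now build $z$ from left to right. Appending a part $u$ raises $I$ by at most $\lambda|u|$, by (8). Appending a part $v$ raises it by at most $T+d$, by (9). Hence

$$I(z)\le c\,(T+d)+\lambda S .\tag{15}$$

It follows that

$$h-Q\le\lambda\left(\frac{T+d}{\log n}-1\right)+\frac{\lambda S}n .\tag{16}$$

Indeed, if $Q\le\lambda$, divide (15) by $n$ and subtract $Q$; if $Q>\lambda$, the left side is negative.

Take $T=(1+\mu)\log n$, so that $ES\le n^{1-\mu}$. Once $d/\log n\le\mu/2$, (16) gives

$$p[h-Q>2\mu\lambda]\le p[S\ge\mu n/2],\tag{17}$$

and Markov's inequality yields (4). □

c) We need a Chernoff bound for sliding-window sums. Let $1\le m\le n$, let $f:\mathsf A^m\to[0,M]$, and let $F=\sum_{i=1}^nf(x_i^{i+m-1})$. We claim that, for $t>0$,

$$p[F\ge t]\le\left(\frac{2e\,EF}{\delta^{\ell}\,t}\right)^{t/(mM)}.\tag{18}$$

By scaling, assume $M=1$. The claim is trivial unless $EF>0$ and $b=\delta^\ell t/(2EF)$ exceeds 1. We have $b^f\le1+bf$ by convexity, and $p(v|u)\le\delta^{-\ell}p(v)$ by (9). Therefore

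$$E\left[b^{f(x_i^{i+m-1})}\,\middle|\,x_1^{i-1}\right]\le1+\frac{b\,EF}{\delta^{\ell}n}\le e^{t/(2n)}.$$

Split $F=F_1+\cdots+F_m$ according to the residue of $i$ modulo $m$. Each $F_r$ has at most $2n/m$ terms, with disjoint windows, so successive conditioning gives $Eb^{F_r}\le e^{t/m}$. By convexity,

$$Eb^{F/m}\le\frac1m\sum_{r=1}^mEb^{F_r}\le e^{t/m}.$$

Markov's inequality now gives $p[F\ge t]\le(e/b)^{t/m}$, which is (18).

To prove (5), keep $T=(1+\mu)\log n$. Since $\log n<T<2\log n$, (8) and the choice of $L$ give $k\le|w_j|\le L$ for all $j\in J$. For $v\in\mathsf A^L$, let $f(v)$ be the number of $j\in J$ for which $w_j$ is a prefix of $v$. Then $F=S$. At every $j$ counted by $f(v)$, the first $k$ letters of $v$ occur in $z$. Thus $f\le n^{1-\alpha}$ when $z\notin B$, and (18) gives

$$p[S\ge\mu n/2]\le\left(\frac{4e}{\delta^\ell\mu}\,n^{-\mu}\right)^{\mu n^\alpha/(2L)}.$$

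Since $L=O(\log n)$, this and (17) prove (5).

To prove (6), note that (10) and (18) also hold for $q$, with $\ell',\delta'$ in place of $\ell,\delta$. By (10), each word $v$ of length $k$ has $q(v)\le2^{\ell'+1}n^{-\delta'/\lambda}$. Apply (18) to the indicator of $v$, with $m=k$, $M=1$, and $t=n^{1-\alpha}$, and sum over $v$. This gives

$$q(B)\le A^k\left(C\,n^{\alpha-\delta'/\lambda}\right)^{n^{1-\alpha}/k},$$

where $C=2^{\ell'+2}e/(\delta')^{\ell'}$. Since $\alpha<\delta'/\lambda\le1/2$ and $k=O(\log n)$, (6) follows. □

*Proof of the Corollary:* First take $T=\log n-3\log\log n$. The exponent in (13) is then of order $\log^2n$, so these probabilities are summable. By the Borel–Cantelli lemma, almost surely (12) holds for all large $n$. This is the upper bound in (7).

For the lower bound, use the same threshold $T=r+3\log r$ for all $n$ with $2^{r-1}<n\le2^r$. At $n=2^r$, (14) and Markov's inequality give $p[S\ge2^r/r]\le1/r^2$. Almost surely, this event occurs for only finitely many $r$. For fixed $T$, the count $S$ is nondecreasing in $n$. Hence, for all large $r$, we have $S/n\le2/r$ throughout the range $2^{r-1}<n\le2^r$. Substitution in (16) completes the proof. □

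*Remarks:*

1) Irreducibility of $p$ cannot be dropped, here or in [1]. Let $p$ be the equal mixture of a fair coin on $\{0,1\}$ and a fair coin on $\{2,3\}$, which is a first-order Markov source. With probability $1/2$, $x$ shares no letter with a given admissible $z$, and then $Q=\log n$.

2) Nor can nondegeneracy of $q$ be dropped from part c). Let $p$ be a fair coin, and let $q$ be uniform on the two alternating sequences. A set of vanishing $q$-probability eventually contains neither of them. With probability at least $n^{-3}$, $x$ begins with an alternating word of length $\lceil3\log n\rceil$. An alternating $z$ then has $Q\le1/3+o(1)$, while $h=1$.

3) Nondegeneracy of $p$ excludes only a trivial case. An irreducible degenerate source emits the shifts of one periodic sequence. For large $n$, it gives $c\le2$ and $I(z)=\lambda$ for all admissible $x$ and $z$, so $Q-h=O((\log n)/n)$ with certainty.

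## III. Universal Estimation of the Divergence

Let $c(z)$ be the number of phrases in the incremental Lempel–Ziv parsing of $z$, in which each phrase is the shortest word that is not an earlier phrase. The empirical divergence of [1] is

$$\Delta(z\|x)=Q(z\|x)-\frac1n\,c(z)\log c(z).\tag{19}$$

The second term does not involve $x$. Theorem 1 and the Corollary therefore hold unchanged with $\Delta(z\|x)$ in place of $Q(z\|x)$ and $h(z)-n^{-1}c(z)\log c(z)$ in place of $h(z)$. Because the Corollary applies to each $z$ separately, the consistency of $\Delta$ needs no Markov or mixing assumption on the second source.

*Theorem 2:* Let $p$ be as in Theorem 1, and let $q$ be any stationary ergodic source that emits only admissible words. If $x$ and $z$ are drawn independently from $p$ and $q$, then almost surely

$$\lim_{n\to\infty}\Delta(z_1^n\|x_1^n)=D(q\|p),\qquad\text{where}\quad D(q\|p)=\lim_{n\to\infty}\frac1n\sum_{w\in\mathsf A^n}q(w)\log\frac{q(w)}{p(w)} .\tag{20}$$

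*Proof of Theorem 2:* Let $H(q)$ be the entropy rate of $q$. Up to a bounded term, $I(z_1^n)$ equals $-\sum_{i=\ell+1}^n\log p(z_i|z_{i-\ell}^{i-1})$. By the ergodic theorem, $h(z_1^n)$ converges almost surely and in mean to

$$-\sum_{s,a}q(sa)\log p(a|s)=H(q)+D(q\|p).$$

By the Corollary, $Q(z_1^n\|x_1^n)$ has the same almost sure limit. The Lempel–Ziv theorem [10], [11, Sec. II.2] states that $n^{-1}c(z_1^n)\log c(z_1^n)\to H(q)$ almost surely for every stationary ergodic source $q$ over a finite alphabet. Subtracting the two limits gives (20). □
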